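\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dif}{\mathrm d}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{Optimizing the Naive Mean Field bound over the prior:\\
sharp low-noise exponents for proportional Linear Regression\\
with Gaussian design and signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with $n/p\to\alpha$, the Naive Mean Field (NMF) bound can miss the log-normalizing constant by an amount proportional to $p$. We ask how much of this loss remains when the statistician may fit any \textit{iid} prior, even one chosen from the data. We work with an \textit{iid} Gaussian design and a small known noise level $\sigma$, which is held fixed as $p\to\infty$.

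For a standard Gaussian signal and $\alpha<1$, we prove that the smallest gap per coordinate between the true log-normalizing constant and an NMF bound is
\[
\exp\big(-\Theta(\sigma^{-2\min(\alpha,1-\alpha)})\big).
\]
This rate is attained by a misspecified prior on a lattice of spacing $\Theta(\sigma^\alpha)$. In contrast, the true prior, and every other prior with a convex NMF penalty, loses at least $(1-\alpha)\log(1/\sigma)-O(1)$. For $\alpha\ge1$ the smallest gap is of constant order. The lower bounds extend to every signal law with bounded density and finite variance.

A tight bound has a statistical cost. For the Gaussian signal and $\alpha<1$, maximizing the NMF bound over all priors gives twice the Bayes mean square error as $\sigma\to0$, although NMF with the true prior is Bayes optimal. For $\alpha<1/2$ this is worse than ignoring the data.
\end{abstract}

\section{Introduction}

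The Naive Mean Field (NMF) method returns a product distribution that stands in for the posterior, together with a lower bound on the log-normalizing constant. In regression this bound is often maximized over the prior as well \cite{CS12,KWCS}. For Gaussian designs with $p=o(n)$ the practice is well supported. The bound is correct to leading order \cite{MS22}, and its maximizer over priors on a bounded interval is consistent \cite{MSS23}; see \cite{LD26} for parametric families.

The proportional regime $n/p\to\alpha$ is different. Qiu \cite{Qiu23} computed the limit of the NMF bound for a fixed, possibly misspecified prior, assuming that the NMF penalty is strongly convex and that an associated scalar problem has a unique solution. Numerical evaluation of that formula shows a gap of order $p$ even when the prior is correct.

In this paper we determine how far that sub-optimality statement can be strengthened at low noise. For signal laws with bounded density and finite variance, it holds for all fitted priors simultaneously, with no convexity or uniqueness assumption. Its size, however, depends heavily on convexity. For a Gaussian signal and $\alpha<1$, the gap diverges as $\sigma\to0$ throughout the convex class, while a suitable lattice prior makes it smaller than any power of $\sigma$. We find the exact exponent of the optimal decay.

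We now describe the model. One observes $X\in\R^{n\times p}$ and
\[
y=X\beta^\star+\epsilon,\qquad \epsilon\sim\N(0,\sigma^2I_n),\qquad \beta_i^\star\overset{iid}{\sim}\pi^\star .
\]
Put $U(\beta):=\|y-X\beta\|^2/(2\sigma^2)$. A prior $\pi$ on $\R$ has normalizing constant $\cZ_p(\pi):=\int e^{-U}\dif\pi^{\otimes p}$, and we write $\cZ_p^\star:=\cZ_p(\pi^\star)$.

\begin{defn}[NMF bound and gap]
For a prior $\pi$ on $\R$ and a distribution $Q$ on $\R^p$, let
\[
\cL(\pi,Q):=-\E_QU-\KL(Q\|\pi^{\otimes p}),\qquad
\Delta_p(\pi,Q):=\frac1p\big[\log\cZ_p^\star-\cL(\pi,Q)\big].
\]
The NMF bound $\log\cZ_p^{\rm NMF}(\pi)$ is the supremum of $\cL(\pi,Q)$ over product distributions $Q$. Set
\[
\Delta_p(\pi):=\frac1p\big[\log\cZ_p^\star-\log\cZ_p^{\rm NMF}(\pi)\big],\qquad
\Delta_p^{\rm opt}:=\inf_\pi\Delta_p(\pi),
\]
where the infimum runs over all probability distributions on $\R$.
\end{defn}

The gap evaluated in \cite{Qiu23} is $\Delta_p(\pi^\star)$. We keep $\log\cZ_p^\star$ as the benchmark when $\pi$ varies, so that minimizing the gap is the same as maximizing the NMF bound. Comparing each bound with its own $\log \cZ_p(\pi)$ would be uninformative, since NMF is exact for a point-mass prior.

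Our construction treats $\{X\beta:\beta\in a\mathbb Z^p\}$ as a codebook for $y$. It draws on several ideas from information theory: smoothing of lattice Gaussians \cite{MR07,LB14}, approximation of a channel's output law by a codebook \cite{HV93}, compression by regression codes \cite{VJT14}, and the blowing-up argument \cite{Mar86}. Its main external input is the replica formula for the mutual information \cite{RP16,BMDK20,BKMMZ19}. The lower bounds combine the method of types with an explicit perturbation of a product distribution. This perturbation recovers part of the Onsager term in the TAP free energy, which is studied for linear models in \cite{KMTZ14,QS22,CFLM23}.

The tendency of variational learning to favor parameters at which the bound is tight was pointed out by Turner and Sahani \cite{TS11}. Harvey, Pleiss and Hughes \cite{HPH26} study how the variational family affects learned hyperparameters in Gaussian linear regression. Maximizing the exact normalizing constant over priors on a bounded interval remains consistent for random designs with $n<p$ \cite{FGSW23}. We know of no earlier determination of the size of $\Delta_p^{\rm opt}$ in the proportional regime.

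\section{Results}

We first fix our conventions and then state the lower bound and the matching construction. The last subsection treats priors with a convex penalty.

\subsection{Notations and main assumptions}

\textbf{Notations:} The noise level $\sigma$ is fixed while $n,p\to\infty$, and ``w.h.p.'' means on an event whose probability tends to one in this limit. The positive constants $c,C,\sigma_0,\kappa_0$ depend only on $\alpha$ and $\pi^\star$, and $c,C$ may change between occurrences. Constants $C_\sigma$ and terms $o(\cdot)$ may also depend on $\sigma$, but never on the fitted prior or on $Q$. We write $X_i$ for the $i$th column of $X$ and $\Ent$ for Shannon entropy. In $2\pi$ and $\pi^2$, the letter $\pi$ denotes the number. Finally,
\[
\bar\alpha:=\min(\alpha,1),\qquad \gamma:=2\min(\bar\alpha,1-\bar\alpha).
\]

\begin{assumption}[Design]\label{as:design}
$n/p\to\alpha\in(0,\infty)$, the entries of $X$ are iid $\N(0,1/n)$, and $X,\beta^\star,\epsilon$ are independent.
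\end{assumption}

\begin{assumption}[Signal]\label{as:signal}
$\pi^\star$ has a bounded Lebesgue density and finite variance.
\end{assumption}

Both assumptions are in force throughout. The limiting spectral law of $X^TX$ is a Marchenko--Pastur law. It has mass $1-\bar\alpha$ at zero, and $\log\lambda$ is integrable against the remaining part. Hence, for $\sigma\le1$,
\begin{equation}\label{eq:iota}
\iota_\sigma:=\lim_{p\to\infty}\frac1{2p}\log\det\Big(I+\frac{X^TX}{\sigma^2}\Big)
\quad\text{satisfies}\quad
\Big|\iota_\sigma-\bar\alpha\log\frac1\sigma\Big|\le C .
\end{equation}
The limit holds in probability and in mean.

\subsection{Main results}

\begin{theorem}[Lower bound for all priors]\label{thm:lower}
For every $\sigma\le\sigma_0$, w.h.p.
\[
\Delta_p^{\rm opt}\ge\exp(-C\sigma^{-\gamma}).
\]
In particular, for $\alpha\ge1$ the gap is at least a positive constant that does not depend on $\sigma$.
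\end{theorem}

\begin{defn}[Lattice prior]\label{def:lattice}
Let $a:=\sqrt{2\pi e}\,e^{-\iota_\sigma}$, and let $\pi_a$ be the distribution on $a\mathbb Z$ with $\pi_a(\{x\})\propto e^{-x^2/2}$.
\end{defn}

By \eqref{eq:iota}, $a$ is of order $\sigma^\alpha$ when $\alpha<1$.

\begin{theorem}[A prior that attains the bound]\label{thm:upper}
Suppose $\pi^\star=\N(0,1)$ and $\alpha<1$. For every $\sigma\le\sigma_0$, w.h.p.
\[
\Delta_p(\pi_a)\le\exp(-c\sigma^{-\gamma}).
\]
This remains true if $Q$ is restricted to be a point mass.
\end{theorem}

For comparison, fit the true prior $\pi^\star=\N(0,1)$. The posterior is Gaussian with precision $\Lambda=I+X^TX/\sigma^2$. Its NMF approximation has the same mean and precisions $\Lambda_{ii}$, so
\begin{equation}\label{eq:truegap}
\Delta_p(\pi^\star)=\frac{\sum_i\log\Lambda_{ii}-\log\det\Lambda}{2p}
\ \overset{P}{\longrightarrow}\ \frac12\log(1+\sigma^{-2})-\iota_\sigma
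=(1-\bar\alpha)\log\frac1\sigma+O(1).
\end{equation}
Together with the two theorems, this gives the following.

\begin{cor}[The optimal gap]\label{cor:rate}
Suppose $\pi^\star=\N(0,1)$ and $\sigma\le\sigma_0$. Then w.h.p.
\begin{align*}
\exp(-C\sigma^{-2\alpha})&\le\Delta_p^{\rm opt}\le\exp(-c\sigma^{-2\alpha})&&\text{if }0<\alpha\le1/2,\\
\exp(-C\sigma^{-2(1-\alpha)})&\le\Delta_p^{\rm opt}\le\exp(-c\sigma^{-2(1-\alpha)})&&\text{if }1/2\le\alpha<1,\\
c&\le\Delta_p^{\rm opt}\le C&&\text{if }\alpha\ge1 .
\end{align*}
\end{cor}

\begin{remark}
The two exponents come from two obstructions. A lattice of spacing $a$ can be told apart from a continuous law through the data, which costs $e^{-\Theta(1/a^2)}$. Neighboring lattice points can also be confused under the noise, which creates posterior correlations and costs $e^{-\Theta(a^2/\sigma^2)}$. The spacing is forced to be of order $\sigma^\alpha$, so the dominant obstruction changes at $\alpha=1/2$.
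\end{remark}

\subsection{Priors with a convex penalty}

For $x\in\R$ let $\pi^{x}(\dif\theta)\propto e^{-(\theta-x)^2/(2\sigma^2)}\pi(\dif\theta)$. At the mean of $\pi^x$, the NMF penalty $F$ of \cite{Qiu23} has second derivative $1/\Var(\pi^x)-1/\sigma^2$. Every prior that meets the convexity assumption of that paper therefore belongs to
\[
\mathcal P_{\rm cvx}:=\{\pi:\Var(\pi^x)\le\sigma^2\text{ for all }x\in\R\}.
\]

\begin{theorem}[Lower bound under convexity]\label{thm:convex}
Suppose $\alpha<1$. For every $\sigma\le\sigma_0$, w.h.p.
\[
\inf_{\pi\in\mathcal P_{\rm cvx}}\Delta_p(\pi)\ge(1-\alpha)\log\frac1\sigma-C .
\]
\end{theorem}

Since $\N(0,1)\in\mathcal P_{\rm cvx}$, equation \eqref{eq:truegap} shows that this is sharp up to the additive constant for the Gaussian signal. The improvement in Theorem~\ref{thm:upper} is thus available only outside the convex class.

\section{Mean square error: the cost of a tight bound}

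In this section $\pi^\star=\N(0,1)$ and $\alpha<1$. The Bayes mean square error per coordinate converges to $\lim p^{-1}\operatorname{tr}\Lambda^{-1}=1-\alpha+O(\sigma^2)$. NMF with the true prior attains it, because its mean is the posterior mean. The next result shows that any fit with a nearly tight bound has about twice this error.

\begin{theorem}[MSE]\label{thm:mse}
Suppose $\pi^\star=\N(0,1)$, $\alpha<1$, $\sigma\le\sigma_0$ and $0<\kappa\le\kappa_0$. Let a prior $\hat\pi$ and a product distribution $\hat Q$ with mean $\hat u$ be measurable functions of $(X,y)$. Then w.h.p.
\[
\Delta_p(\hat\pi,\hat Q)\le\kappa\quad\Longrightarrow\quad
\Big|\frac1p\|\hat u-\beta^\star\|^2-2(1-\alpha)\Big|\le C(\sqrt\kappa+\sigma).
\]
\end{theorem}

Taking $\kappa=\sigma^2$ and using Theorem~\ref{thm:upper}, we obtain a statement about selecting the prior.

\begin{cor}[Selecting the prior by the NMF bound]\label{cor:eb}
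Suppose $\pi^\star=\N(0,1)$, $\alpha<1$ and $\sigma\le\sigma_0$. Let $(\hat\pi,\hat Q)$ be a function of $(X,y)$ that maximizes $\cL$, up to $o(p)$, over product distributions and over any class of priors containing $\pi_a$. Then w.h.p.
\[
\Big|\frac1p\|\hat u-\beta^\star\|^2-2(1-\alpha)\Big|\le C\sigma .
\]
\end{cor}

The class may consist of all priors, or just of $\pi^\star$ and $\pi_a$. The estimator $0$ has limiting error $1$. So for $\alpha<1/2$ and small $\sigma$, the selected fit is worse than ignoring the data.

\section{Discussion: Extensions and Limitations}

Corollary~\ref{cor:rate} identifies the power of $\sigma$ in the exponent but not the constant in front of it. The matching construction and Theorem~\ref{thm:mse} are proved only for a Gaussian signal. Theorem~\ref{thm:lower} holds more generally, and we do not claim that it is sharp for other signal laws.

Theorem~\ref{thm:upper} and Corollary~\ref{cor:eb} concern global optimization. Finding the point mass in Theorem~\ref{thm:upper} is a closest-vector problem, and we give no efficient algorithm for it. Coordinate ascent may stop at a point with a worse bound and a better estimate. We also make no claim about selection within smooth families, such as the normal scale mixtures of \cite{KWCS}. Theorem~\ref{thm:lower} applies to the output of every algorithm.

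Finally, $\sigma$ is known and small, and the limit $p\to\infty$ is taken first. We have not studied how large $p$ must be for the rates to become visible.

\section{Proof strategy}

For Theorem~\ref{thm:upper}, note that $\log\cZ_p^\star\approx-n/2-p\iota_\sigma$. A point mass at a typical lattice vector $\beta$ has $\cL\approx-U(\beta)-p\Ent(\pi_a)$, and $a$ is chosen so that $\Ent(\pi_a)\approx\iota_\sigma$. It is therefore enough to find such a vector with $U(\beta)\approx n/2$. If the signal had been drawn from $\pi_a$, the signal itself would do. The replica formula shows that the two laws of the data are close in relative entropy per coordinate. Gaussian concentration then transfers the existence of the vector to the true model.

For Theorem~\ref{thm:lower}, the main tool is a change of measure that is uniform in the prior (Lemma~\ref{lem:plant}). It says that no pair $(\pi,R)$ with moderate second moments beats $\log\cZ_p^\star$ at leading order, whether or not $R$ is a product. It also says that if a pair comes close, then a sample from $R$ passes any fixed test that the true signal would pass with exponentially high probability. Testing the residual shows that a competitive product distribution has coordinate variances of order at most $\sigma^2$ on average, and spends $\bar\alpha\log(1/\sigma)+O(1)$ nats per coordinate.

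Each side of this information estimate gives one exponent. Because the information is not larger, the average marginal puts mass of order $\sigma^{\bar\alpha}$ on an interval of length $\sigma$. For $\alpha<1$, a Fourier test at frequency $O(\sigma^{-\alpha})$ detects this. Because the information is not smaller, the prior must offer choices within distance $O(\sigma^{\bar\alpha})$ of each other. The NMF marginals then retain some variance, and correlating the coordinates strictly improves $\cL$.

Theorem~\ref{thm:mse} uses one more test. The component of $\hat u$ in the kernel of $X$ must be as long as that of $\beta^\star$. The two components are conditionally independent, so their squared lengths add. Theorem~\ref{thm:convex} rests on the fact that $\pi\in\mathcal P_{\rm cvx}$ exactly when $\pi*\N(0,\sigma^2)$ is log-concave.

\appendix
\section*{Supplementary Materials}

\section{Technical lemmas and basic facts}

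We decrease $\sigma_0\le1$ whenever necessary. Except in the proof of Theorem~\ref{thm:upper}, we work on the event
\begin{equation}\label{eq:good}
\|X\|_{\rm op}\le C,\quad \max_i\big|\|X_i\|^2-1\big|=o(1),\quad
\|\beta^\star\|^2+\|y\|^2\le C_1p,\quad\|\epsilon\|^2\le2\sigma^2n,
\end{equation}
which holds w.h.p.\ for a suitable constant $C_1$.

We use the following standard estimates \cite{LM00,Ver10}. For $0<t<1$,
\[
\PP(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8},\qquad \PP(\chi_n^2\le t^2n)\le(t\sqrt e)^n.
\]
For $\lambda_k\ge0$ and independent standard normals $g_k$,
\begin{equation}\label{eq:LM}
\PP\Big(\sum_k\lambda_kg_k^2\le\tfrac12\sum_k\lambda_k\Big)\le\exp\Big(-\frac{\sum_k\lambda_k}{16\max_k\lambda_k}\Big).
\end{equation}
The singular values of an $N\times k$ standard Gaussian matrix with $k\le N$ lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

For a real random variable $\theta$, any $x\in\R$ and any $\ell,s>0$,
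\begin{equation}\label{eq:ent}
\Ent(\lfloor\theta/\ell\rfloor)\le\frac{\E|\theta-x|+\ell}{s}+\log\Big(1+\frac{2s}\ell\Big).
\end{equation}
To see this, bound the entropy by the cross-entropy with the law proportional to $e^{-(\ell/s)|j-\lfloor x/\ell\rfloor|}$ on $\mathbb Z$.

For a product distribution $Q=\prod_i Q_i$ we write $u$ for its mean and $\bar Q:=p^{-1}\sum_iQ_i$. If $\cL(\pi,Q)$ is finite, then $Q$ has finite second moments and
\begin{equation}\label{eq:energy}
2\sigma^2\E_QU=\|y-Xu\|^2+\sum_i\|X_i\|^2\Var(Q_i).
\end{equation}

\begin{lemma}[Form of the NMF optimizer]\label{lem:opt}
For every prior $\pi$, the NMF supremum is attained by a product $Q$ with
\[
Q_i(\dif\theta)\propto\exp\Big(-\frac{\|X_i\|^2(\theta-x_i)^2}{2\sigma^2}\Big)\pi(\dif\theta),\qquad
x_i=u_i+\frac{X_i^T(y-Xu)}{\|X_i\|^2}.
\]
\end{lemma}

\begin{proof}
Conditioning $\pi$ on a bounded set shows that the supremum is finite. Sublevel sets of the relative entropy are weakly compact, product distributions form a closed set, and $\cL(\pi,\cdot)$ is upper semicontinuous. So a maximizer exists. The Gibbs variational principle, applied to one coordinate with the others fixed, gives its form.
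\end{proof}

\begin{theorem}[Replica formula, {\cite[Theorem 1]{BKMMZ19}}; see also \cite{RP16,BMDK20}]\label{thm:RS}
Let $\nu$ have a finite third moment and at least two points in its support. Let $\beta\sim\nu^{\otimes p}$ be independent of $(X,\epsilon)$. Put $I_\nu(s):=I(B;\sqrt sB+Z)$ for $(B,Z)\sim\nu\otimes\N(0,1)$. Then
\[
\lim_{p\to\infty}\frac1pI(\beta;X\beta+\epsilon\mid X)=\inf_{0<s\le\sigma^{-2}}\Phi_\nu(s),\qquad
\Phi_\nu(s):=I_\nu(s)+\frac\alpha2\big(s\sigma^2-1-\log(s\sigma^2)\big).
\]
\end{theorem}

In our normalization, the formula of \cite{BKMMZ19} reads
\[
\inf_{0\le E\le\E B^2}\ \sup_{r\ge0}\Big\{I_\nu(r)-\frac{rE}2+\frac\alpha2\log\Big(1+\frac{E}{\alpha\sigma^2}\Big)\Big\}.
\]
Its last term equals $\inf_{0<s\le\sigma^{-2}}\{sE/2+\frac\alpha2(s\sigma^2-1-\log(s\sigma^2))\}$. Exchanging the two infima and using Legendre duality for the concave function $I_\nu$ gives the form above.

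\begin{lemma}[Size of the normalizing constant]\label{lem:evidence}
W.h.p.\ $|p^{-1}\log\cZ_p^\star+\bar\alpha\log(1/\sigma)|\le C$. If $\pi^\star=\N(0,1)$, then $p^{-1}\log\cZ_p^\star\to-\iota_\sigma-\alpha/2$ in probability.
\end{lemma}

\begin{proof}
Let $\cZ^G:=\cZ_p(\N(0,1))$ and $\Gamma:=XX^T+\sigma^2I$. Then
\[
-2\log\cZ^G=\log\det(I+X^TX/\sigma^2)+y^T\Gamma^{-1}y .
\]
For the Gaussian signal the last term is $\chi_n^2$, which proves the second claim. In general it equals $\min_\beta\{\|\beta\|^2+2U(\beta)\}$. Taking $\beta=\beta^\star$ shows that it lies in $[0,Cp]$. By \eqref{eq:iota}, it remains to prove $|\log\cZ_p^\star-\log\cZ^G|\le Cp$.

The ratio $\cZ^G/\cZ_p^\star$ is a likelihood ratio and has mean one, so it is at most $p$ w.h.p. Conversely, the true posterior mass of the ball $\{\|\beta\|^2\le C_1p\}$ has mean $\PP(\|\beta^\star\|^2\le C_1p)\to1$. On this ball the density of $(\pi^\star)^{\otimes p}$ is at most $e^{Cp}$ times the standard Gaussian density. Hence $\cZ_p^\star\le2e^{Cp}\cZ^G$ w.h.p.
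\end{proof}

\section{Proofs}

\subsection{The lattice prior}

In this subsection $\pi^\star=\N(0,1)$ and $\alpha<1$. Let $\vartheta(v):=\sum_{k\in\mathbb Z}e^{-2\pi^2k^2v/a^2}$. By Poisson summation, for all $m\in\R$ and $v>0$,
\begin{equation}\label{eq:poisson}
\sum_{x\in a\mathbb Z}\frac a{\sqrt{2\pi v}}e^{-(x-m)^2/(2v)}\le\vartheta(v),\quad\text{with equality if }m=0 .
\end{equation}
Thus $\pi_a(\{x\})=ae^{-x^2/2}/(\sqrt{2\pi}\,\vartheta(1))$. Differentiating the case $m=0$ at $v=1$ shows that $\pi_a$ has variance $v_a=1+2\vartheta'(1)/\vartheta(1)$. By the choice of $a$,
\begin{equation}\label{eq:logprior}
-\log\pi_a(\{x\})=\iota_\sigma+\frac{x^2-1}2+\log\vartheta(1).
\end{equation}
Consequently $|v_a-1|$, $\log\vartheta(1)$ and $|\Ent(\pi_a)-\iota_\sigma|$ are all at most $e^{-c/a^2}$.

\begin{lemma}\label{lem:potential}
$\inf_{0<s\le\sigma^{-2}}\Phi_{\pi_a}(s)\ge\iota_\sigma-e^{-c/a^2}-e^{-ca^2/\sigma^2}$.
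\end{lemma}

\begin{proof}
Let $Y=\sqrt sB+Z$ with $B\sim\pi_a$. The ratio of the density of $Y$ to the $\N(0,1+s)$ density is $1/\vartheta(1)$ times a sum of the form \eqref{eq:poisson} with $v=1/(1+s)$. It is therefore at most $\vartheta(1/(1+s))$. Inserting this bound in the differential entropy of $Y$ gives
\begin{equation}\label{eq:lowsnr}
I_{\pi_a}(s)\ge\frac12\log(1+s)-\frac{|v_a-1|}2-\log\vartheta\Big(\frac1{1+s}\Big).
\end{equation}
Next, let $N$ be the integer nearest to $Z/(a\sqrt s)$. Since $B$ is a function of $(Y,N)$,
\begin{equation}\label{eq:highsnr}
I_{\pi_a}(s)\ge\Ent(\pi_a)-\Ent(N),\qquad\text{where }\PP(N=k)\le e^{-k^2a^2s/8}\text{ for }k\ne0 .
\end{equation}

Fix a large constant $s_0$. For small $\sigma$ we have $s_0\le a^{-2}\le1/(s_0\sigma^2)$. We treat four ranges, in which the constants $C$ do not depend on $s_0$.
\begin{enumerate}
\item Let $s\le s_0$. By \eqref{eq:lowsnr}, $\Phi_{\pi_a}(s)\ge\Phi_{\N(0,1)}(s)-e^{-c/a^2}$. Theorem~\ref{thm:RS} for $\nu=\N(0,1)$ gives $\Phi_{\N(0,1)}(s)\ge\iota_\sigma$.
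\item Let $s_0\le s\le a^{-2}$. The last term of \eqref{eq:lowsnr} is bounded, so
\[
\Phi_{\pi_a}(s)\ge\tfrac12\log s-\tfrac\alpha2\log(s\sigma^2)-C\ge\iota_\sigma+\tfrac{1-\alpha}2\log s_0-C.
\]
\item Let $a^{-2}\le s\le1/(s_0\sigma^2)$. Then $I_{\pi_a}(s)\ge I_{\pi_a}(a^{-2})\ge\iota_\sigma-C$, so $\Phi_{\pi_a}(s)\ge\iota_\sigma+\frac\alpha2\log s_0-C$.
\item Let $s\ge1/(s_0\sigma^2)$. By \eqref{eq:highsnr}, $\Phi_{\pi_a}(s)\ge I_{\pi_a}(s)\ge\iota_\sigma-e^{-c/a^2}-e^{-ca^2/\sigma^2}$.
\end{enumerate}
Choose $s_0$ so that the bounds in ranges 2 and 3 are at least $\iota_\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The quantity $\min(a^{-2},a^2/\sigma^2)$ is of order $\sigma^{-\gamma}$. Choose $\delta:=\exp(-c\sigma^{-\gamma})$ to exceed $|v_a-1|$, $\log\vartheta(1)$ and the error in Lemma~\ref{lem:potential}.

Let $P$ be the true law of $(X,y)$, and let $P'$ be its law when the signal is drawn from $\pi_a^{\otimes p}$. Under $P$ we have $y\mid X\sim\N(0,\Gamma)$. Under $P'$ we have $\E[yy^T\mid X]=v_aXX^T+\sigma^2I$, and the conditional differential entropy of $y$ is $I'+\frac n2\log(2\pi e\sigma^2)$. Here $I'$ is the mutual information in Theorem~\ref{thm:RS} for $\nu=\pi_a$. Therefore, for large $p$,
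\[
\KL(P'\|P)\le\frac12\E\log\det\Big(I+\frac{X^TX}{\sigma^2}\Big)-I'+\frac n2|v_a-1|\le C\delta p .
\]

Define
\[
\mathcal C:=\{\beta\in a\mathbb Z^p:\|\beta\|^2\le(1+\delta)p\},\qquad
D:=\min_{\beta\in\mathcal C}\|y-X\beta\|,\qquad r:=(1+\delta)\sigma\sqrt n .
\]
Under $P'$ the signal lies in $\mathcal C$ w.h.p., so $P'(D\le r)\to1$. Every event $A$ satisfies $\KL(P'\|P)\ge P'(A)\log(1/P(A))-\log2$. Hence
\begin{equation}\label{eq:smallprob}
P(D\le r)\ge e^{-C\delta p}.
\end{equation}

Now view $D=\min_{\beta\in\mathcal C}\|X(\beta^\star-\beta)+\epsilon\|$ as a function of the standard Gaussian vector $(\sqrt nX,\beta^\star,\epsilon/\sigma)$. It is $C$-Lipschitz on the set $\{\|X\|_{\rm op}\le C,\ \|\beta^\star\|^2\le2p\}$. The complement of this set has probability at most $e^{-c_0p}$, where $c_0>0$ depends only on $\alpha$. Let $\tilde D$ be a $C$-Lipschitz extension to the whole space.

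For small $\sigma$, \eqref{eq:smallprob} gives $\PP(\tilde D\le r)\ge\frac12e^{-C\delta p}$. Gaussian concentration then forces $\E\tilde D\le r+C\sqrt{\delta p}$. Applying it once more, we get $D\le\sigma\sqrt n+C\sqrt{\delta p}$ w.h.p.

Let $Q$ be the point mass at a minimizer in the definition of $D$. By \eqref{eq:logprior} and $\sqrt\delta\le\sigma$,
\[
\cL(\pi_a,Q)\ge-\frac{D^2}{2\sigma^2}-p(\iota_\sigma+2\delta)\ge-\frac n2-p\iota_\sigma-\frac{C\sqrt\delta}\sigma p .
\]
Lemma~\ref{lem:evidence} now yields $\Delta_p(\pi_a,Q)\le C\sqrt\delta/\sigma$ w.h.p. This is at most $\exp(-c\sigma^{-\gamma})$ after decreasing $c$ and $\sigma_0$.
\end{proof}

\subsection{A change of measure that is uniform in the prior}

Call $(\pi,Q)$ \emph{admissible} if $Q$ is a product distribution and $\Delta_p(\pi,Q)\le1$. Since the priors are unrestricted, we first need a crude bound on their scale.

\begin{lemma}\label{lem:norm}
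W.h.p., every admissible pair satisfies $\E_Q\|\beta\|^2\le C_\sigma p$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:evidence}, \eqref{eq:good} and \eqref{eq:energy}, each of $\|Xu\|^2$, $\sum_i\Var(Q_i)$ and $\sum_i\KL(Q_i\|\pi)$ is at most $C_\sigma p$. Draw $\beta\sim Q$ and put $k=(\lfloor\beta_i\rfloor)_i$. Let $\pi_1$ be the image of $\pi$ under $\lfloor\cdot\rfloor$. Data processing and \eqref{eq:ent} with $\ell=s=1$ give
\[
\E[-\log\pi_1^{\otimes p}(k)]\le\sum_i\KL(Q_i\|\pi)+\sum_i\Ent(k_i)\le C_\sigma p .
\]
By Markov's inequality, some $k\in\mathbb Z^p$ has $\pi_1^{\otimes p}(k)\ge e^{-C_\sigma p}$ and $\|k-u\|^2\le C_\sigma p$. In particular $\|Xk\|^2\le C_\sigma p$.

All rearrangements of $k$ have the same probability, so there are at most $e^{C_\sigma p}$ of them. If $k$ takes $m$ distinct values, there are at least $m!$ rearrangements, so $m=o(p)$. The level sets of $k$ form an ordered partition of $\{1,\dots,p\}$ whose multinomial coefficient is at most $e^{C_\sigma p}$. There are at most $2^pe^{C_\sigma p}$ such partitions. Hence $k$ lies in one of a deterministic family of $e^{C_\sigma p}$ subspaces, each of dimension $o(p)$.

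For fixed $t\in(0,1)$, the unit sphere of each subspace has a $t/(2C)$-net of size $e^{o(p)}$, where $C$ bounds $\|X\|_{\rm op}$. Each net point $v$ has $\PP(\|Xv\|\le t)\le(t\sqrt e)^n$. If $t=t(\sigma)$ is small enough, a union bound shows that w.h.p.\ $\|Xv\|\ge t\|v\|/2$ on all these subspaces. Thus $\|k\|^2\le C_\sigma p$. The same bound follows for $\|u\|^2$ and for $\E_Q\|\beta\|^2$.
\end{proof}

For fixed $\beta\in\R^p$, let $\PP_\beta$ and $\E_\beta$ refer to the model $y=X\beta+\epsilon$ with both $X$ and $\epsilon$ random. Under this law
\begin{equation}\label{eq:ynorm}
\|y\|^2=(\|\beta\|^2+n\sigma^2)\,\chi_n^2/n .
\end{equation}
Let $[\beta]$ be the coordinatewise rounding of $\beta$ to $p^{-1/2}\mathbb Z^p$, so that $\|[\beta]-\beta\|\le1$.

\begin{lemma}\label{lem:plant}
Let $T=T_p(X,y,\beta)$ be measurable and bounded below for each $p$, with $\sup_{p,\beta}\E_\beta e^{T(X,y,\beta)}<\infty$. W.h.p., for all priors $\pi$ and all distributions $R$ on $\R^p$ with $\E_R\|\beta\|^2\le p\log p$,
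\[
\cL(\pi,R)+\E_RT(X,y,[\beta])\le\log\cZ_p^\star+o(p).
\]
\end{lemma}

\begin{proof}
Let $R'$ and $\pi'$ be the images of $R$ and $\pi$ under rounding. Rounding does not increase the relative entropy. By \eqref{eq:good}, it changes $\E_RU$ by at most $C_\sigma\sqrt{p\log p}$. Also $\E_{R'}\|\beta\|_1/\log p=o(p)$. By the Gibbs variational inequality, the left side is therefore at most
\[
o(p)+\log\sum_{\beta\in p^{-1/2}\mathbb Z^p}(\pi')^{\otimes p}(\beta)\,e^{-\|\beta\|_1/\log p}\,e^{T(X,y,\beta)-U(\beta)} .
\]
Let $N(\beta)$ be the number of distinct rearrangements of $\beta$. Then $(\pi')^{\otimes p}(\beta)\le1/N(\beta)$. So the sum is at most
\[
S:=\sum_\beta\lambda(\beta)e^{T(X,y,\beta)-U(\beta)},\qquad\lambda(\beta):=\frac{e^{-\|\beta\|_1/\log p}}{N(\beta)},
\]
which depends on neither $\pi$ nor $R$.

A rearrangement class is determined by the multiplicities of the nonzero grid values. With $t=1/(\sqrt p\log p)$, this gives
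\[
\sum_\beta\lambda(\beta)\le\prod_{k\ne0}(1-e^{-t|k|})^{-1}
=\exp\Big(2\sum_{j\ge1}\frac1{j(e^{tj}-1)}\Big)\le e^{4/t}=e^{o(p)} .
\]
Finally, $e^{-U(\beta)}/\cZ_p^\star$ is the density of $\PP_\beta$ with respect to the true law of $(X,y)$. Hence $\E[S/\cZ_p^\star]=\sum_\beta\lambda(\beta)\E_\beta e^T\le e^{o(p)}$, and Markov's inequality completes the proof.
\end{proof}

Suppose that $\rho>0$ is fixed and that sets $E=E_p$ of triples $(X,y,\beta)$ satisfy $\sup_\beta\PP_\beta(E)\le Ce^{-\rho p}$. Take $T=\rho p\mathbf 1_E$ and use Lemma~\ref{lem:norm}. We find that w.h.p., for all admissible pairs,
\begin{equation}\label{eq:test}
\Delta_p(\pi,Q)\ge\rho\,Q\{\beta:(X,y,[\beta])\in E\}-o(1).
\end{equation}

\begin{lemma}\label{lem:structure}
W.h.p., every admissible pair has the following properties, where $K:=p^{-1}\sum_i\KL(Q_i\|\pi)$.
\begin{itemize}
\item[(a)] $\|y-Xu\|^2+\sum_i\Var(Q_i)\le C\sigma^2p$.
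\item[(b)] $|K-\bar\alpha\log(1/\sigma)|\le C$.
\item[(c)] $\KL(\bar Q\|\pi)\le2$.
\item[(d)] $\int\theta^2\,\bar Q(\dif\theta)\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $T=U/2-\frac n2\log2$ has $\E_\beta e^T=1$. Lemma~\ref{lem:plant} gives $\E_QU([\beta])\le Cp$, and so $\E_QU\le Cp$. Now use \eqref{eq:energy}.

(b) Taking $T=0$ shows that $|\cL(\pi,Q)-\log\cZ_p^\star|\le p$. Since $pK=-\cL(\pi,Q)-\E_QU$, the claim follows from Lemma~\ref{lem:evidence} and $0\le\E_QU\le Cp$.

(c) We have $\cL(\bar Q,Q)=\cL(\pi,Q)+p\KL(\bar Q\|\pi)$. Apply Lemma~\ref{lem:plant} with $T=0$ to the prior $\bar Q$.

(d) Let $E=\{\|y\|^2\le C_1p,\ \|\beta\|^2\ge C_2p\}$. By \eqref{eq:ynorm}, $\sup_\beta\PP_\beta(E)\le e^{-4p}$ for a large constant $C_2$. So \eqref{eq:test} gives $Q\{\|[\beta]\|^2\ge C_2p\}\le1/3$. By (a), $Q\{\|\beta-u\|^2\le Cp\}\ge1/2$. Hence $\|u\|^2\le Cp$, and (d) follows from (a).
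\end{proof}

\subsection{Proof of the lower bound for all priors}

Given a prior $\pi$, let $Q$ be the optimizer of Lemma~\ref{lem:opt}. We may assume that $(\pi,Q)$ is admissible, since otherwise $\Delta_p(\pi)>1$. None of the high-probability events below depends on $\pi$. We write $(i,\theta)$ for a random pair in which $i$ is uniform on $\{1,\dots,p\}$ and $\theta\sim Q_i$. Theorem~\ref{thm:lower} follows by taking the larger of the bounds in the next two lemmas, or the first bound alone when $\alpha\ge1$.

\begin{lemma}[Correlations]\label{lem:corr}
W.h.p.\ $\Delta_p^{\rm opt}\ge\exp(-C\sigma^{-2(1-\bar\alpha)})$.
\end{lemma}

\begin{proof}
Let $b:=L\sigma^{\bar\alpha-1}$, where the constant $L\ge1$ is chosen below. Partition $\R$ into cells of length $\ell:=b\sigma=L\sigma^{\bar\alpha}$, which is at most $1$ for small $\sigma$. Let $J$ be the cell containing $\theta$, and put
\[
W_i:=\sigma^{-2}\,\E_{Q_i}\Var_{Q_i}(\theta\mid J)\in[0,b^2].
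\]

\emph{Step 1: the marginals retain variance.}
Let $D_{i,J}:=\KL\big(Q_i(\cdot\mid J)\,\|\,\pi(\cdot\mid J)\big)$. By the chain rule, $K-\E D_{i,J}$ is the average relative entropy between the laws of the cell under $Q_i$ and under $\pi$. This average is at most $\Ent(J)+\KL(\bar Q\|\pi)$. Lemma~\ref{lem:structure}(d) and \eqref{eq:ent} with $s=1$ give $\Ent(J)\le\log(1/\ell)+C$. Parts (b) and (c) of that lemma now give $\E D_{i,J}\ge\log L-C$, with $C$ independent of $L$. Fix $L$ so that
\[
\E D_{i,J}\ge1 .
\]

Let $r:=|\theta-x_i|/\sigma$. By Lemma~\ref{lem:opt}, Lemma~\ref{lem:structure}(a) and \eqref{eq:good}, we have $\E r^2\le C$. On the cell $J$, the function $g_i(z):=-\|X_i\|^2(z-x_i)^2/(2\sigma^2)$ is $2(r+b)/\sigma$-Lipschitz. Its oscillation there is at most $2b(r+b)$, and so
\[
D_{i,J}\le2b(r+b).
\]
For a second bound, let $\nu_t\propto e^{tg_i}\pi(\cdot\mid J)$ for $t\in[0,1]$. Then $\nu_1=Q_i(\cdot\mid J)$ and $\dif\nu_t/\dif\nu_1\le e^{2b(r+b)}$. Hence
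\[
D_{i,J}=\int_0^1t\Var_{\nu_t}(g_i)\,\dif t\le4(r+b)^2e^{2b(r+b)}\,\frac{\Var_{Q_i}(\theta\mid J)}{\sigma^2}.
\]
Let $M\ge1$. On $\{r>Mb\}$ the first bound is at most $4r^2/M$, so this event contributes at most $1/2$ to $\E D_{i,J}$ when $M$ is a large constant. On $\{r\le Mb\}$ we use the second bound. The result is
\[
\frac1p\sum_iW_i\ge w:=e^{-Cb^2}.
\]

\emph{Step 2: this variance produces fluctuating fields.}
At least $wp/(2b^2)$ indices have $W_i\ge w/2$. Choose among them disjoint sets $A,B$ of size $m:=\lfloor wp/(4b^2)\rfloor$. Write $G_{ij}:=X_i^TX_j$ and $q_j:=\sum_{i\in A}G_{ij}^2\le C$ for $j\in B$.

We claim that w.h.p., for all disjoint sets $A,B$ of size $m$,
\begin{equation}\label{eq:frob}
\sum_{j\in B}q_j\ge\frac{m^2}{4n}.
\end{equation}
Indeed, fix $A,B$ and condition on columns $X_A$ with $\|X_A\|_F^2\ge m/2$ and $\|X_A\|_{\rm op}\le C$. The sum is then a nonnegative Gaussian quadratic form with trace at least $m^2/(2n)$ and eigenvalues at most $C/n$. By \eqref{eq:LM}, inequality \eqref{eq:frob} fails with probability at most $e^{-cm^2}$. There are at most $3^p$ pairs $(A,B)$, and $m$ is proportional to $p$, so the claim follows.

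For $\beta\sim Q$ and $j\in B$, define $S_j:=\sigma^{-1}\sum_{i\in A}G_{ij}(\beta_i-u_i)$. Resample each $\beta_i$ from $Q_i$ conditioned on its cell, and call the resulting sum $S_j'$. It has the same law as $S_j$. The difference $Y=S_j-S_j'$ is a sum of independent symmetric terms, bounded by $b|G_{ij}|$ and with variances $2W_iG_{ij}^2$. Thus $\E Y^2\ge wq_j$ and $\E Y^4\le3b^4q_j^2$. By H\"older's inequality,
\[
2\E|S_j|\ge\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge\frac{w^{3/2}\sqrt{q_j}}{\sqrt3\,b^2}\ge\frac{cw^{3/2}q_j}{b^2}.
\]
The final bound is trivial if $q_j=0$. Combining it with \eqref{eq:frob}, we get
\begin{equation}\label{eq:fields}
\sum_{j\in B}W_j\E|S_j|\ge\zeta p,\qquad\zeta:=e^{-Cb^2}.
\end{equation}

\emph{Step 3: a correlated distribution does better.}
For $j\in B$, let $J_j$ be the cell of $\beta_j$ and put
\[
\xi_j:=\frac{\beta_j-\E_{Q_j}[\beta_j\mid J_j]}\sigma,\qquad
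s_j:=\frac{\operatorname{sign}S_j-\E_Q\operatorname{sign}S_j}2 .
\]
Under $Q$ both variables are centered, with $|\xi_j|\le b$ and $|s_j|\le1$. Moreover $\E\xi_j^2=\E[\xi_j\beta_j]/\sigma=W_j$ and $\E[s_jS_j]=\frac12\E|S_j|$.

For $0<t\le1/(2b)$, define $R$ by
\[
\frac{\dif R}{\dif Q}=\prod_{j\in B}(1-ts_j\xi_j).
\]
Each $s_j$ depends only on $\beta_A$. So $R$ is a probability distribution, and it has the same one-dimensional marginals as $Q$. Under $R$, the coordinates outside $B$ keep their joint law. Given these coordinates, those in $B$ are independent with means $u_j-t\sigma s_jW_j$. Therefore
\[
\E_RU-\E_QU=-\frac t2\sum_{j\in B}W_j\E|S_j|+\frac{t^2}2\sum_{\substack{j,k\in B\\ j\ne k}}G_{jk}W_jW_k\E[s_js_k]
\le-\frac{t\zeta p}2+Ct^2b^4p .
\]
Here we used \eqref{eq:fields} and the bounded operator norm of the off-diagonal part of $X^TX$. Equality of the marginals, together with $\KL\le\chi^2$ for each conditional factor, gives
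\[
\KL(R\|\pi^{\otimes p})-\KL(Q\|\pi^{\otimes p})=\KL(R\|Q)\le t^2b^2p .
\]

Taking $t=c\zeta/b^4$, we obtain $\cL(\pi,R)\ge\cL(\pi,Q)+e^{-Cb^2}p$. Since $R$ has the marginals of $Q$, Lemma~\ref{lem:plant} with $T=0$ applies and gives $\cL(\pi,R)\le\log\cZ_p^\star+o(p)$. Hence $\Delta_p(\pi)\ge e^{-Cb^2}-o(1)$. As $b^2=L^2\sigma^{-2(1-\bar\alpha)}$, this proves the lemma.
\end{proof}

\begin{lemma}[Detection]\label{lem:detect}
If $\alpha<1$, then w.h.p.\ $\Delta_p^{\rm opt}\ge\exp(-C\sigma^{-2\alpha})$.
\end{lemma}

\begin{proof}
Write $\varphi_\nu$ for the characteristic function of a law $\nu$. For a vector $\beta$, write $\varphi_\beta(\omega):=p^{-1}\sum_je^{\mathrm i\omega\beta_j}$.

\emph{Step 1: a frequency at which $\bar Q$ differs from $\pi^\star$.}
Let $N:=\lfloor\theta/\sigma\rfloor$. The mutual information between $i$ and $N$ is at most $K$. Lemma~\ref{lem:structure}(a) and \eqref{eq:ent} with $\ell=s=\sigma$ give $\Ent(N\mid i)\le C$. So $\Ent(N)\le\alpha\log(1/\sigma)+C$ by Lemma~\ref{lem:structure}(b). It follows that some interval of length $\sigma$, with center $x_0$ say, has $\bar Q$-mass at least $w:=c\sigma^\alpha$.

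Set $\Omega:=C_3/w$ for a large constant $C_3$, and consider the Fej\'er kernel
\[
k(x):=\Big(\frac{\sin(\Omega x/2)}{\Omega x/2}\Big)^2 .
\]
It is the characteristic function of a probability density on $[-\Omega,\Omega]$, and $\int k=2\pi/\Omega$. Since $\pi^\star$ has a bounded density, we can fix $C_3$ so that $\int k(x-x_0)\,\pi^\star(\dif x)\le w/4$. For small $\sigma$ we have $\sigma\Omega\le1$, and then $\int k(x-x_0)\,\bar Q(\dif x)\ge3w/4$. Thus $|\varphi_{\bar Q}-\varphi_{\pi^\star}|\ge w/2$ somewhere on $[-\Omega,\Omega]$.

Both characteristic functions are $C$-Lipschitz, by Lemma~\ref{lem:structure}(d) and Assumption~\ref{as:signal}. So there is a finite set $\mathcal F\subset[-\Omega,\Omega]$, independent of $p$ and $\pi$, that contains a point $\omega$ where their difference is at least $w/3$ in modulus. Since $Q$ is a product, Chebyshev's inequality gives, for this $\omega$,
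\begin{equation}\label{eq:chf}
Q\big\{|\varphi_{[\beta]}(\omega)-\varphi_{\pi^\star}(\omega)|\ge w/4\big\}=1-o(1).
\end{equation}

\emph{Step 2: a test at this frequency.}
For $\omega\in\mathcal F$, let
\[
\hat\varphi(\omega):=e^{\omega^2\|y\|^2/(2n)}\varphi_{X^Ty}(\omega),\qquad
E_\omega:=\big\{\|y\|^2\le C_1p,\ |\hat\varphi(\omega)-\varphi_\beta(\omega)|>w/16\big\}.
\]
Fix $\beta$ and put $\tau^2:=\sigma^2+\|\beta\|^2/n$. Under $\PP_\beta$, Gaussian conditioning in each row of $X$ gives
\[
X^Ty\mid y\ \sim\ \N\Big(\frac{\|y\|^2}{n\tau^2}\beta,\ \frac{\|y\|^2}n\Big(I-\frac{\beta\beta^T}{n\tau^2}\Big)\Big).
\]
We may therefore write
\[
X^Ty=\frac{\|y\|^2}{n\tau^2}\beta+\frac{\|y\|}{\sqrt n}\big(g-\varrho\langle g,e\rangle e\big),
\]
where $g\sim\N(0,I_p)$ is independent of $y$, the unit vector $e$ is deterministic, and $\varrho\in[0,1]$.

Let $0<t\le1/2$ and $z:=\beta+\|y\|g/\sqrt n$. Outside an event of probability $Ce^{-ct^2p}$,
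\[
\Big|\frac{\|y\|^2}{n\tau^2}-1\Big|\le t,\qquad|\langle g,e\rangle|\le t\sqrt p,\qquad
\big|\varphi_z(\omega)-e^{-\omega^2\|y\|^2/(2n)}\varphi_\beta(\omega)\big|\le t .
\]
The last bound is Hoeffding's inequality, conditionally on $y$. If also $\|y\|^2\le C_1p$, the first bound forces $\|\beta\|^2\le Cp$, and so $\|X^Ty-z\|\le Ct\sqrt p$. It follows that
\[
|\hat\varphi(\omega)-\varphi_\beta(\omega)|\le C\Omega te^{C\Omega^2}.
\]
Choose $t=e^{-C'\Omega^2}$ with $C'$ so large that the right side is at most $w/16$. We conclude that
\[
\sup_\beta\PP_\beta(E_\omega)\le Ce^{-\rho p},\qquad\rho:=\exp(-C\sigma^{-2\alpha}).
\]

Apply this bound with $\beta=\beta^\star$, and use the law of large numbers. W.h.p.\ we get $|\hat\varphi(\omega)-\varphi_{\pi^\star}(\omega)|\le w/8$ for all $\omega\in\mathcal F$. For the frequency in \eqref{eq:chf}, this implies $Q\{\beta:(X,y,[\beta])\in E_\omega\}=1-o(1)$. Inequality \eqref{eq:test} holds w.h.p.\ for all of the finitely many sets $E_\omega$, so $\Delta_p(\pi)\ge\rho-o(1)$.
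\end{proof}

\subsection{Priors with a convex penalty}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\pi\in\mathcal P_{\rm cvx}$, and let $f$ be the density of $\pi*\N(0,\sigma^2)$. Then $(\log f)''(x)=\Var(\pi^x)/\sigma^4-1/\sigma^2\le0$. Let $M=f(x_0)$ be the maximum of $f$. If $f(x)=Me^{-t}$, log-concavity gives
\[
1\ge M|x-x_0|\int_0^1e^{-ts}\,\dif s\ge\frac{M|x-x_0|}{1+t}.
\]
Hence $\log f(x)\le\log M+1-M|x-x_0|$ for all $x$.

Let $Q$ be a product with $\cL(\pi,Q)$ finite, and put $m:=p^{-1}\sum_i|u_i-x_0|$. We distinguish two cases according to a small constant $m_0$, fixed below.

Suppose $m\ge m_0$. The bound on $f$ gives $p^{-1}\sum_i\log f(u_i)\le\log M+1-Mm\le-\log m_0$. The Gibbs variational inequality gives
\[
\KL(Q_i\|\pi)+\frac{\Var(Q_i)}{2\sigma^2}\ge-\log\big(\sqrt{2\pi}\,\sigma f(u_i)\big).
\]
Summing over $i$ and using \eqref{eq:good} and \eqref{eq:energy}, we get $-\cL(\pi,Q)\ge p(\log(1/\sigma)-C)$.

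Suppose $m<m_0$. Choose a constant $\eta\le1/4$ so small that w.h.p.\ $\|Xv\|\ge\|v\|/2$ on every subspace spanned by $\beta^\star$, the all-ones vector $\mathbf 1$, and at most $\eta p$ coordinate vectors. This is possible by the singular value estimate and a union bound, since $X$ is independent of $\beta^\star$.

Write $u=x_0\mathbf 1+u'+u''$, where $u'$ collects the entries of $u-x_0\mathbf 1$ that exceed $m_0/\eta$ in modulus. Then $u'$ has at most $\eta p$ nonzero entries, and $\|u''\|\le m_0\sqrt p/\eta$. By Assumption~\ref{as:signal} and the Glivenko--Cantelli theorem, w.h.p.\ no interval of length $c$ contains more than half of the $\beta_i^\star$. So $\|\beta^\star-x_0\mathbf 1-u'\|\ge c\sqrt p$, and
\[
\|y-Xu\|\ge\big(c-Cm_0/\eta-C\sigma\big)\sqrt p .
\]
For small $m_0$ and $\sigma_0$, this gives $-\cL(\pi,Q)\ge cp/\sigma^2\ge p\log(1/\sigma)$.

In both cases the theorem follows from Lemma~\ref{lem:evidence}.
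\end{proof}

\subsection{Mean square error}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Let $\Pi$ be the orthogonal projection onto $\ker X$, which is a uniformly random subspace of dimension $p-n$. Fix a small $t>0$ and a vector $\beta$. For large $p$, outside an event of $\PP_\beta$-probability $Ce^{-ct^2p}$, the factor $\chi_n^2/n$ in \eqref{eq:ynorm} is within $t$ of $1$, and $\|\Pi\beta\|^2$ is within $t\|\beta\|^2$ of $(1-\alpha)\|\beta\|^2$. So for a suitable constant $C_4$, the set
\[
E:=\Big\{\Big|\frac{\|y\|^2}p-1-\alpha\sigma^2\Big|\le t,\ \Big|\frac{\|\Pi\beta\|^2}p-(1-\alpha)\Big|>C_4t\Big\}
\]
satisfies $\sup_\beta\PP_\beta(E)\le Ce^{-ct^2p}$. Under the true model, the condition on $y$ holds w.h.p.

Take $t=C_5\sqrt\kappa$ with $C_5$ a large constant, and choose $\kappa_0\le1$ so that $t$ is small. Suppose $\Delta_p(\hat\pi,\hat Q)\le\kappa$. Then \eqref{eq:test} gives $\hat Q\{\beta:(X,y,[\beta])\in E\}\le1/3$. Lemma~\ref{lem:structure}(a) gives $\hat Q\{\|\beta-\hat u\|^2\le C\sigma^2p\}\ge1/2$. Some $\beta$ lies in the second set but not in the first, and therefore
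\begin{equation}\label{eq:kernel}
\Big|\frac1p\|\Pi\hat u\|^2-(1-\alpha)\Big|\le C(\sqrt\kappa+\sigma).
\end{equation}

Because $\alpha<1$, the nonzero singular values of $X$ are at least $c$ w.h.p. By Lemma~\ref{lem:structure}(a) and \eqref{eq:good},
\[
\|(I-\Pi)(\hat u-\beta^\star)\|\le C\big(\|y-X\hat u\|+\|\epsilon\|\big)\le C\sigma\sqrt p .
\]
Finally, given $(X,y)$, the vector $\Pi\beta^\star$ has law $\N(0,\Pi)$ while $\hat u$ is fixed. So w.h.p.\ $\|\Pi\beta^\star\|^2=(1-\alpha)p+o(p)$ and $|\langle\Pi\hat u,\Pi\beta^\star\rangle|\le\|\Pi\hat u\|\log p$. Expanding
\[
\|\hat u-\beta^\star\|^2=\|\Pi\hat u-\Pi\beta^\star\|^2+\|(I-\Pi)(\hat u-\beta^\star)\|^2
\]
and using \eqref{eq:kernel} completes the proof.
\end{proof}

\end{document}
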